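# The inadmissibility of kernel estimators with data-driven bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lafaye de Micheaux & Ouimet (2021) compared seven asymmetric kernel estimators of a cumulative distribution function (c.d.f.) on the half-line and recommended two of them. We prove that, for $n\ge 20$, each of the seven is dominated in mean integrated squared error, whichever almost everywhere continuous bandwidth selector is used. The only exception is the bandwidth zero, which gives the empirical c.d.f. This follows from a general theorem on analytic kernels with finitely many data-driven tuning parameters. For density estimation, under integrated squared error or Kullback–Leibler loss, the theorem holds in every dimension and for every measurable selector. The univariate Gaussian kernel density estimator is dominated as soon as $n\ge2$. For selectors that obey simple bounds, we also give explicit corrections that lower the risk at every distribution, by an amount of the same order $n^{-4/3}$ as the whole benefit of smoothing the empirical c.d.f.

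*Keywords:* admissibility, asymmetric kernels, bandwidth selection, density estimation, mean integrated squared error, reversibility.

*MSC:* Primary 62C15; Secondary 62G05, 62G07.

## 1. Introduction

Kernel estimators go back to Rosenblatt (1956) and Parzen (1962) for densities, and to Nadaraya (1964) for c.d.f.s. On the half-line, Chen (2000) proposed asymmetric kernels for densities, and Mombeni et al. (2021) carried the idea over to c.d.f.s. Lafaye de Micheaux & Ouimet (2021) extended the list to seven kernels, compared them by simulation with a data-driven bandwidth, and recommended the lognormal and Birnbaum–Saunders kernels.

Such a recommendation raises a basic question. Is there a kernel and a bandwidth selector that cannot be improved at all distributions at once? In other words, is some kernel estimator admissible? Four lines of work come close to this question:

- *Comparisons among kernel estimators.* Cline (1988) called a kernel density estimator admissible if no other kernel estimator improves on it. With a non-random bandwidth, this holds exactly when the Fourier transform of the kernel takes values in $[0,1]$. The Gaussian kernel passes this test.
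- *The empirical c.d.f.* It is admissible for integrated squared error with a fixed finite weight measure (Cohen & Kuo, 1985), although smoothing improves it asymptotically at a given smooth target (Read, 1972; Falk, 1983). For invariant losses, see Brown (1988) and Yu (1989).
- *Linear estimators in parametric models.* The admissible ones were described by Cohen (1966) for normal means and by Brown & Farrell (1985) for Poisson means.
- *Bayesian coherence.* West (1991) showed that kernel estimates generally violate the consistency relations that link Bayesian predictive densities across sample sizes. Sariev & Savov (2024) characterized the exchangeable sequences with linear predictive rules of Pólya type. Hilbert (2026) and Christensen et al. (2026) studied the processes generated by kernel predictive rules.

To our knowledge, the admissibility of kernel estimators among all estimators has not been settled. Showing that they are not Bayes would not be enough: over distributions with a density, the empirical c.d.f. is admissible without being a posterior mean. Moreover, a selector is an arbitrary function of $n$ variables, and it might conceivably be tuned to make the estimator admissible.

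This paper shows that no such tuning exists, apart from the bandwidth zero and, for c.d.f.s, pathologically discontinuous selectors. The proof has two parts. First, we freeze $n-1$ observations and view the estimator as a Markov kernel in the last one. If this kernel violates Kolmogorov's cycle condition for reversibility, we construct a better estimator. Second, we show that the cycle conditions outnumber the available bandwidths, so that almost surely no choice of bandwidths satisfies them.

The first part is in the spirit of de Finetti's theorem that incoherent forecasts are dominated (see Predd et al., 2009) and of strong inconsistency (Eaton & Sudderth, 1999). Reversible chains were associated with formal Bayes rules by Eaton (1992). The second part uses a dimension count for analytic functions, as in Sontag (2002).

## 2. The models

Let $\mathcal X\subseteq\mathbb R^d$ be open and connected. Let $X_1,\dots,X_n$ be i.i.d. with an unknown density $f$ on $\mathcal X$, and with c.d.f. $F$ when $d=1$. A *kernel estimator* has, on $\mathcal X$, the density
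$$
\hat f(y)=\frac1n\sum_{i=1}^n k_b(X_i,y),\qquad b=b(X_1,\dots,X_n)\in\Theta, \tag{2.1}
$$
where $\Theta\subseteq\mathbb R^p$ is open and the *selector* $b(\cdot)$ is a Borel function. For the Gaussian kernel, $k_b(x,\cdot)$ is the $\mathcal N(x,b)$ density, where $b$ is a variance or a covariance matrix.

The seven asymmetric kernel c.d.f. estimators have $\mathcal X=(0,\infty)$, $p=1$ and
$$
\hat F(y)=\frac1n\sum_{i=1}^n\overline K(X_i\mid y,b),\qquad \overline K(x\mid y,b)=\mathbb P(T_{y,b}>x),
$$
for a random variable $T_{y,b}$ concentrated near $y$. They are of the form (2.1) with $k_b(x,y)=\partial_y\overline K(x\mid y,b)$. The table lists $k_b(x,y)$ up to a positive factor depending only on $(b,y)$. The digamma function is denoted by $\psi$.

| Kernel | $k_b(x,y)$ is proportional to |
|---|---|
| Gamma (Gam) | $\int_x^\infty\{\log(u/b)-\psi(y/b+1)\}\,u^{y/b}e^{-u/b}\,du$ |
| Inverse Gamma (IGam) | $x^{-1-1/b}e^{-y/(bx)}$ |
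| Lognormal (LN) | $\exp\{-(\log x-\log y)^2/(2b)\}$ |
| Inverse Gaussian (IGau) | $x^{-1/2}\exp\{-(x/y+y/x)/(2b)\}$ |
| Reciprocal inverse Gaussian (RIG) | $x^{1/2}\exp\{-(x/y+(1-b)^2y/x)/(2b)\}$ |
| Birnbaum–Saunders (B-S) | $x^{-1/2}(x+y)\exp\{-(x/y+y/x)/(2b)\}$ |
| Weibull (W) | $x^{1/b}\exp\{-(\Gamma(1+b)x/y)^{1/b}\}$ |

Here $\Theta=(0,\infty)$, except that $\Theta=(0,1)$ for RIG. For Gam, $T_{y,b}$ has shape $y/b+1$ and scale $b$, and $\hat F$ has an atom at $0$. The other six are *scale kernels*: $T_{y,b}=yW_b$, and the density of $T_{y,b}$ at $x$ is $yk_b(x,y)/x$. By convention, $b=0$ gives the empirical c.d.f. $F_n$.

We use three losses, the first one only for $d=1$:
$$
L_{\rm cdf}=\int_{\mathcal X}(\hat F-F)^2,\qquad
L_{\rm pdf}=\int_{\mathcal X}(\hat f-f)^2,\qquad
L_{\rm KL}=\int_{\mathcal X}f\log(f/\hat f).
$$
Their expectations are the risks $R_{\rm cdf}$, $R_{\rm pdf}$ and $R_{\rm KL}$. The target ranges over all densities, with a finite mean for $L_{\rm cdf}$ and square integrable for $L_{\rm pdf}$. The loss $L_{\rm KL}$ is applied only to estimates that are probability densities.

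An estimator is *admissible* if no estimator has a risk that is nowhere larger and somewhere smaller. We call it *dominated* if some estimator has a risk that is nowhere larger, and is strictly smaller at every almost everywhere positive $f$ where the original risk is finite. A dominated estimator is thus inadmissible as soon as its risk is finite at one positive density.

## 3. Outline, assumptions and notation

### 3.1. Outline

Section 4 gives a necessary condition for admissibility. Section 5 contains the main theorem, on data-driven bandwidths, and Section 6 treats fixed kernels that are merely continuous. Section 7 concerns the size of the improvement. Sections 8 and 9 discuss the results and conclude. The proofs are in Appendices A–D, and two technical lemmas are in Appendix E.

### 3.2. Assumptions

The main theorem uses two assumptions on the kernel family:

1. The function $(b,x,y)\mapsto k_b(x,y)$ is positive and real analytic on $\Theta\times\mathcal X^2$.
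2. The constant function $1$ and the functions $k_b(\cdot,y)$, indexed by $(b,y)\in\Theta\times\mathcal X$, are linearly independent.

The second is an identifiability condition of the kind used for finite mixtures (Teicher, 1963; Yakowitz & Spragins, 1968). By Lemma E.2, both hold for the seven kernels above, for the Gaussian kernel in any dimension, and for Chen's Gamma density estimator, where $k_b(x,y)=x^{y/b}e^{-x/b}/\{b^{y/b+1}\Gamma(y/b+1)\}$. No smoothness of $f$ is assumed.

### 3.3. Notation

We put $m=n-1$ and write a sample as $(z,a)$, with $z\in\mathcal X^m$ and $a\in\mathcal X$. The terms "null", "positive measure" and "a.e." refer to Lebesgue measure $|\cdot|$. The norm and inner product of $L^2(\mathcal X)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Survival functions are written $\overline F=1-F$.

## 4. A necessary condition for admissibility

Consider any estimator. Let $\mathcal S\subseteq\mathcal X^n$ be a Borel set of samples $(z,a)$ at which the estimate has a continuous density $q_z(a,\cdot)\ge0$ on $\mathcal X$. A *triangle* in $\mathcal S$ is a point $(z,a_1,a_2,a_3)$ such that each $(z,a_i)$ lies in $\mathcal S$. Its *defect* is
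$$
D_z(a_1,a_2,a_3)=q_z(a_1,a_2)\,q_z(a_2,a_3)\,q_z(a_3,a_1)-q_z(a_1,a_3)\,q_z(a_3,a_2)\,q_z(a_2,a_1).
$$
The equation $D=0$ is Kolmogorov's condition for cycles of length three (Kelly, 1979). Posterior means satisfy it, and so do histograms with fixed bins.

**Theorem 4.1 (Cycle criterion).**

(a) *If $D\neq0$ on a set of triangles of positive measure, then the estimator is dominated under $L_{\rm pdf}$ and under $L_{\rm KL}$.*

(b) *Let $d=1$. Suppose that $D\ne0$ at one triangle for which each $(z,a_i)$ is interior to $\mathcal S$ and $q$ is jointly continuous at each $(z,a_i,a_j)$, $i\neq j$. Then the estimator is dominated under $L_{\rm cdf}$.*

*If the original estimates are probability densities or c.d.f.s, the dominating estimates can be chosen to be so too.*

## 5. Inadmissibility of the estimators with a data-driven bandwidth

This section states the main result of the paper.

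**Theorem 5.1 (Arbitrary selectors).** *Let Assumptions 1 and 2 hold, and let*
$$
n\ge 2(p+1)(2p+3).
$$
*Suppose that an estimator has the form (2.1) on a Borel set $\mathcal S$ of samples of positive measure, with any Borel selector $b:\mathcal S\to\Theta$.*

(a) *The estimator is dominated under $L_{\rm pdf}$ and under $L_{\rm KL}$.*

(b) *If $d=1$, and the interior points of $\mathcal S$ at which $b$ is continuous form a set of positive measure, then it is dominated under $L_{\rm cdf}$.*

Nothing is required outside $\mathcal S$. The theorem therefore also covers procedures that use the data to choose among several such kernels, or between a kernel estimate and a parametric fit.

**Corollary 5.2 (The seven asymmetric kernels).** *Let $n\ge20$. Take any of the seven c.d.f. estimators, with an a.e. continuous selector taking values in $\Theta\cup\{0\}$. If $b=0$ a.e., the estimator is admissible under $L_{\rm cdf}$. Otherwise it is dominated.*

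For the Gaussian and lognormal kernels, two observations are enough.

**Proposition 5.3 (Small samples).** *Let $d=1$ and $n\ge2$. With the Gaussian or LN kernel and any Borel selector $b:\mathcal X^n\to(0,\infty)$, the estimator is dominated under $L_{\rm pdf}$ and under $L_{\rm KL}$. If $b$ is a.e. continuous, it is also dominated under $L_{\rm cdf}$.*

The next result shows that the continuity condition cannot be removed for c.d.f.s, since the sets $N_i$ in it may have positive measure.

**Proposition 5.4 (Admissible selectors).** *Let $N_1,\dots,N_n$ be disjoint, compact, nowhere dense subsets of $(0,\infty)$, possibly empty. Put $b=1$ if each $N_i$ contains exactly one observation, and $b=0$ otherwise. The LN estimator with this selector is admissible under $L_{\rm cdf}$. In particular, $F_n$ is admissible.*

## 6. Inadmissibility of the estimators with a fixed kernel

When the bandwidth does not depend on the data, Assumptions 1 and 2 are not needed.

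**Theorem 6.1 (Fixed kernels).** *Let $n\ge3$. Let $k:\mathcal X^2\to[0,\infty)$ be continuous, with $\int k(x,y)\,dy=1$ and $k(x,x)>0$ for all $x$. Unless $k(x,\cdot)$ is the same for all $x$, the estimator with density $n^{-1}\sum_ik(X_i,\cdot)$ is dominated under each of the three losses.*

This includes compactly supported kernels, such as Epanechnikov's. The only estimators of this form that escape domination ignore the data. A similar dichotomy holds in population genetics, where an irreducible mutation mechanism must be parent-independent for the Fleming–Viot process to be reversible (Li et al., 1999).

## 7. Size of the improvement

Theorem 5.1 does not say how much can be gained. This section gives explicit corrections for selectors that satisfy simple bounds. The selectors need not be continuous.

Consider first a scale kernel and numbers $0<\eta\le\eta'<1$. For $t\in\mathbb R$, put $s=\frac12+\mathrm it$ and $\mu_b(t)=\mathbb E[W_b^{-s}]$. Let $\lambda(t)$ be the point closest to $0$ in the interval $\{\operatorname{Im}\mu_b(t):\eta\le b\le\eta'\}$. Define
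$$
\widetilde F(y)=\hat F(y)+\frac1{2\pi n}\sum_{i=1}^n\int_{\mathbb R}\frac{\mathrm i\lambda(t)}{s}\Big(\frac{X_i}y\Big)^{s}dt. \tag{7.1}
$$
Let $\gamma=\frac12$ for LN and B-S, and $\gamma=1$ for the other four kernels. Let $v(b)=\pi^2b^2/6$ for W, and $v(b)=b$ for the other five.

**Theorem 7.1 (Asymmetric scale kernels).** *For every $n\ge1$, every Borel selector with values in $[\eta,\eta']$, and every $F$ with a finite mean,*
$$
R_{\rm cdf}(\hat F)-R_{\rm cdf}(\widetilde F)\ge\frac1{2\pi}\int_{\mathbb R}\lambda(t)^2\,\frac{|\mathbb E[X_1^s]|^2}{|s|^2}\,dt. \tag{7.2}
$$
*In particular, if $\eta_n\le\eta_n'\to0$, then*
$$
\liminf_{n\to\infty}\frac{R_{\rm cdf}(\hat F)-R_{\rm cdf}(\widetilde F)}{v(\eta_n)^2}\ge\gamma^2\int_0^\infty\Big(xf(x)-\tfrac12\overline F(x)\Big)^2dx>0. \tag{7.3}
$$

The asymptotically optimal bandwidths have $v(b)\asymp n^{-2/3}$. With a lower bound $\eta_n$ of that size, the improvement is at least of order $n^{-4/3}$. For $\eta=\eta'$, the correction is the Mellin analogue of the symmetrization in Cline (1988). For the Mellin transform in kernel estimation, see Geenens (2021).

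Now let $\mathcal X=\mathbb R$ and $k_b(x,y)=b^{-1}K((y-x)/b)$, where $K$ is any symmetric probability density. Put
$$
\hat\sigma^2=\frac1n\sum_{i=1}^n(X_i-\bar X)^2,\qquad U(y)=\frac{y-\bar X}{\hat\sigma},\qquad \kappa(u)=\frac{\sin u}{u}.
$$

**Theorem 7.2 (Ordinary kernels).** *There are constants $c,C>0$, depending only on $K$, with the following property. Suppose that $C/n\le\eta^2\le1$ and that the selector satisfies $b\ge\eta\hat\sigma$. Put $\varepsilon=c\eta^2$ and*
$$
\widetilde F=\hat F-\varepsilon\kappa'(U),\qquad \widetilde f=\frac{\hat f\,e^{\varepsilon\kappa(U)}}{\int\hat f\,e^{\varepsilon\kappa(U)}}.
$$
*Then, at every target,*
$$
R_{\rm cdf}(\widetilde F)+\varepsilon^2\,\mathbb E[\hat\sigma]\le R_{\rm cdf}(\hat F),\qquad R_{\rm KL}(\widetilde f)+\varepsilon^2\le R_{\rm KL}(\hat f).
$$

For the normal reference rules $b\propto\hat\sigma n^{-1/3}$ and $b\propto\hat\sigma n^{-1/5}$, these bounds are of order $n^{-4/3}\mathbb E[\hat\sigma]$ and $n^{-4/5}$, respectively. They hold beyond a sample size that does not depend on the target. The correction counteracts variance inflation, for which Jones (1991) studied other corrections.

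## 8. Discussion of the results

In the simulations of Lafaye de Micheaux & Ouimet (2021), the empirical c.d.f. comes last, up to ties, for all eight targets. By Corollary 5.2, it is nevertheless the only undominated member of each of the seven families, among a.e. continuous selectors. This is no reason to stop smoothing. It shows that the form (2.1) always leaves room for a uniform improvement. The Gamma reference rule used in that study is positive and continuous on an open set of samples, so Theorem 5.1(b) applies to it.

The room can be appreciable. Take $f(x)=e^{-x}$ and a non-random bandwidth $b\to0$. The integral in (7.3) equals $1/8$. In the expansions of that paper, the leading integrated squared bias is $b^2/16$ for LN and $3b^2/16$ for IGam, IGau and RIG. To leading order, (7.1) lowers the risk by at least half of this term for LN, and by at least two thirds of it for the other three kernels.

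Several questions remain open. The improvement constructed for a general selector is local and may be very small, and we do not know its best possible size. We do not claim that the threshold $20$ is optimal, or that the dominating estimators are themselves admissible. Compactly supported kernels are covered only by Theorems 6.1 and 7.2.

## 9. Conclusion

An undominated estimator must satisfy a reversibility condition, and a kernel estimator cannot meet that condition by adapting finitely many parameters to the data. This applies to the seven asymmetric kernels for c.d.f.s and to the Gaussian kernel density estimator in every dimension. The search for an admissible smooth estimator therefore has to go beyond the choice of a bandwidth for one of these kernels.

## Appendix A. Proof of the cycle criterion

**Proof of Theorem 4.1.**

*Step 1: weights.* Take a triangle with $D\ne0$. Its points $a_i$ are necessarily distinct. Write $q_{ij}=q_z(a_i,a_j)$, with indices modulo $3$, and relabel so that $\prod_iq_{i,i+1}<\prod_iq_{i,i-1}$. There are then $r_i>0$ with $r_1r_2r_3=1$ and $r_iq_{i,i+1}<q_{i,i-1}$. Write $r_i=\omega_i/\omega_{i-1}$ with $\omega_i>0$, and let $(c_{ij})$ be the antisymmetric matrix with $c_{i,i+1}=\omega_i$. Then
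$$
\sum_jc_{ij}q_{ij}=\omega_iq_{i,i+1}-\omega_{i-1}q_{i,i-1}<0,\qquad i=1,2,3.
$$
These inequalities are strict, so we may take the $c_{ij}$ rational. Since $q_z(a_i,\cdot)$ is continuous, there are a rational $\delta>0$ and disjoint closed balls $B_i\subset\mathcal X$, with rational centres and radii, such that $(z,a_i)$ belongs to the Borel set
$$
E_i=\Big\{(z',a)\in\mathcal S:\ a\in B_i,\ \ \sum_j\sup_{y\in B_j}c_{ij}\,q_{z'}(a,y)\le-\delta\Big\}.
$$

*Step 2: a test function.* In case (a), there are only countably many choices of $(c,\delta,B_1,B_2,B_3)$. For one of them, the triangles with $(z,a_i)\in E_i$ for all $i$ form a set of positive measure. By Fubini's theorem, there is $\rho>0$ such that
$$
Z=\{z:|E_{i,z}|\ge\rho\text{ for }i=1,2,3\}
$$
has positive measure, where $E_{i,z}$ is the section of $E_i$ at $z$. For $z\in Z$, let $\varphi_i(z,\cdot)$ be the uniform density on $E_{i,z}$.

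In case (b), joint continuity lets us choose the $B_i$ and a ball $Z$ so small that $Z\times B_i\subseteq E_i$. For $z\in Z$, let $\varphi_i(z,\cdot)$ be a fixed $C^\infty$ probability density supported in $B_i$.

In both cases, put $\varphi_i(z,\cdot)=0$ for $z\notin Z$, and define
$$
G_{z,a}(y)=\sum_{i,j}c_{ij}\varphi_i(z,a)\varphi_j(z,y),\qquad w(z,a)=\sum_i\varphi_i(z,a).
$$
Write $G$ and $w$ for their values at the observed sample. The function $w$ is bounded, $G$ is supported in $\bigcup_iB_i$, and $|G|\le Cw$ for a constant $C$. In case (b), also $|G'|\le Cw$. By the definition of $E_i$,
$$
\int G\hat f\le-\delta w. \tag{A.1}
$$
Moreover, $G_{z,a}(y)=-G_{z,y}(a)$. If $X_{n+1}$ is a further independent observation, then exchanging $X_n$ and $X_{n+1}$ shows that, for every $f$,
$$
\mathbb E\int Gf=\mathbb E\big[G_{(X_1,\dots,X_m),X_n}(X_{n+1})\big]=0. \tag{A.2}
$$

*Step 3: the risks.* For the three losses, use respectively
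$$
\widetilde F=\hat F-\varepsilon G',\qquad \widetilde f=\hat f+\varepsilon G,\qquad \widetilde f=\hat fe^{\varepsilon G}\Big/\int\hat fe^{\varepsilon G}.
$$
There is nothing to prove at a target where the original risk is infinite. At any other target, the loss changes by
$$
2\varepsilon\int G(\hat f-f)+\varepsilon^2\|G'\|^2,\qquad 2\varepsilon\int G(\hat f-f)+\varepsilon^2\|G\|^2,\qquad \log\int\hat fe^{\varepsilon G}-\varepsilon\int Gf,
$$
respectively. The first expression uses an integration by parts. The third is at most $\varepsilon\int G(\hat f-f)+\varepsilon^2\sup G^2$ when $\varepsilon|G|\le1$.

Each quadratic term is at most a constant times $\varepsilon^2w$. By (A.1) and (A.2), there is $\varepsilon>0$, independent of $f$, for which the first two risks decrease by at least $\varepsilon\delta\,\mathbb E[w]$ and the third by at least $\varepsilon\delta\,\mathbb E[w]/2$. If $f>0$ a.e., then $\mathbb E[w]>0$.

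*Step 4: proper estimates.* Only the samples with $w>0$ are affected. Under $L_{\rm cdf}$, project $\widetilde F$ onto the closed convex set of nondecreasing $[0,1]$-valued functions in $\hat F+L^2$. This set contains $F$ whenever the loss is finite, so the loss does not increase.

Under $L_{\rm pdf}$, project onto the probability densities if $|\mathcal X|<\infty$. Otherwise, project onto the nonnegative functions of integral at most one, and spread the missing mass uniformly over a set $A$ of measure $6/(\varepsilon\delta w)$. This adds at most $3/|A|=\varepsilon\delta w/2$ to the loss, so half of the gain remains. ∎

## Appendix B. Proof of the results for data-driven bandwidths

**Proof of Theorem 5.1.** It suffices to show that $D$ does not vanish a.e. on the triangles in $\mathcal S$. Part (a) then follows from Theorem 4.1(a). Part (b) follows from Theorem 4.1(b), by applying the same statement to the Borel set of interior points of $\mathcal S$ at which $b$ is continuous.

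Suppose that $D=0$ a.e. There is then a set of $z$ of positive measure for which
$$
|\mathcal S_z|>0\quad\text{and}\quad D_z=0\ \text{ a.e. on }\mathcal S_z^3. \tag{B.1}
$$
We divide these $z$ into two classes and show that both are null.

*Class 1: every level set of $b(z,\cdot)$ in $\mathcal S_z$ is null.* Let $r=2p+3$. Let $\mathcal N$ be the Borel set of $(z,a_1,\dots,a_r)$ such that all $a_i$ lie in $\mathcal S_z$, the values $b_i=b(z,a_i)$ are distinct, and $D_z$ vanishes on all triples of the $a_i$. For $z$ in Class 1, the section $\mathcal N_z$ has full measure in $\mathcal S_z^r$. It is therefore enough to prove that $\mathcal N$ is null.

Fix distinct $a_1,\dots,a_r$, and suppose that $(z,a_1,\dots,a_r)\in\mathcal N$. Put $q_{il}=q_z(a_i,a_l)$ and $\pi_i=q_{1i}/q_{i1}$, so that $\pi_1=1$. The equation $D_z(a_1,a_i,a_l)=0$ gives $\pi_iq_{il}=\pi_lq_{li}$. That is, for $i<l$,
$$
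\sum_{j=1}^m\big\{\pi_ik_{b_i}(z_j,a_l)-\pi_lk_{b_l}(z_j,a_i)\big\}=\pi_lk_{b_l}(a_l,a_i)-\pi_ik_{b_i}(a_i,a_l). \tag{B.2}
$$
Regard $t=(b_1,\dots,b_r,\pi_2,\dots,\pi_r)$ as a free parameter, subject to the $b_i$ being distinct and the $\pi_i$ positive. It ranges over an open subset of $\mathbb R^M$, where $M=r(p+1)-1$. The number of equations in (B.2) is
$$
\binom r2=r(p+1)=M+1.
$$
The pairs $(b_i,a_l)$, $i\ne l$, are all distinct. By Assumption 2, no nontrivial linear combination of the expressions in braces is constant in $z_j$. Our bound on $n$ says that $m>2M$. By Lemma E.1, the set of $z$ for which (B.2) has a solution $t$ is null. Fubini's theorem now shows that $\mathcal N$ is null.

*Class 2: $b(z,\cdot)$ equals some $\beta\in\Theta$ on a subset of $\mathcal S_z$ of positive measure.* Write $k=k_\beta$ and
$$
\Sigma(y)=\sum_{j=1}^mk(z_j,y),\qquad Q(x,y)=k(x,y)+\Sigma(y).
$$
The defect of $Q$ is analytic on the connected set $\mathcal X^3$. By (B.1), it vanishes on a set of positive measure, and hence everywhere.

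By Assumption 2, $k(\cdot,y)$ is not constant. So there are distinct points $a,a',y_1,\dots,y_{p+2}$ with rational coordinates such that $k(a,y_l)\ne k(a',y_l)$ for all $l$. Put $u(y)=Q(y,a)/Q(a,y)$. Then $u(a)=1$ and $u(y)Q(x,y)=u(x)Q(y,x)$, that is,
$$
u(y)k(x,y)-u(x)k(y,x)=u(x)\Sigma(x)-u(y)\Sigma(y). \tag{B.3}
$$
Add (B.3) over the pairs $(a,y_l)$, $(y_l,a')$ and $(a',a)$. The right-hand sides cancel. With $\tau=u(a')$, we obtain
$$
u(y_l)=u_l(\beta,\tau):=\frac{k(y_l,a)-k(a',a)+\tau\{k(a,a')-k(y_l,a')\}}{k(a,y_l)-k(a',y_l)}.
$$
Equation (B.3) for the pair $(a,y_l)$ now reads
$$
\sum_{j=1}^m\big\{u_l(\beta,\tau)k_\beta(z_j,y_l)-k_\beta(z_j,a)\big\}=k_\beta(y_l,a)-u_l(\beta,\tau)k_\beta(a,y_l).
$$
These are $p+2$ equations. The parameter $t=(\beta,\tau)$ lies in the open subset of $\mathbb R^{p+1}$ where all the $u_l$ are defined and positive. By Assumption 2, Lemma E.1 applies with $M=p+1$, since $m>2p+2$. Each choice of the rational points thus accounts for a null set of $z$, and there are countably many choices. Hence Class 2 is null, and we have a contradiction. ∎

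**Proof of Corollary 5.2.** If $b>0$ on a set of positive measure, then almost every point of $\mathcal S=\{b>0\}$ is a continuity point of $b$, and hence is interior to $\mathcal S$. Apply Theorem 5.1(b) with $p=1$, together with Lemma E.2. If $b=0$ a.e., apply Proposition 5.4. ∎

**Proof of Proposition 5.3.** Taking logarithms turns the LN kernel into the Gaussian kernel, and the Jacobians factor out of $D$. So consider the Gaussian kernel. By Theorem 4.1, it suffices to show that there is no $z$ for which $D_z=0$ a.e.

Suppose that there is one. Translate so that $\max_jz_j=0$, and drop $z$ from the notation. By Fubini's theorem, there is $a_0$ such that $\pi(a)=q(a_0,a)/q(a,a_0)$ satisfies
$$
\pi(a)q(a,y)=\pi(y)q(y,a) \tag{B.4}
$$
for a.e. $(a,y)$. Choose distinct $y_1,\dots,y_4>0$ and a sequence $a\to\infty$ such that (B.4) holds for all the pairs $(a,y_l)$.

A sum of $n$ positive terms is within a factor $n$ of its largest term. Hence, whatever the values $b(a)$ are,
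$$
\log q(y_l,a)=-\frac{(a-y_l)^2}{2b(y_l)}+O(1),\qquad \log q(a,y_l)=-\frac{y_l^2}{2b(a)}-\frac12\log b(a)+O(1).
$$
Let $\ell\in\mathbb R^4$ satisfy $\sum_l\ell_l=\sum_l\ell_ly_l^2=0$. Taking logarithms in (B.4) and summing against $\ell$ gives $\sum_l\ell_l(a-y_l)^2/b(y_l)=O(1)$. The coefficients of $a^2$ and $a$ must therefore vanish. Since this holds for all such $\ell$, there are constants $c_0,\dots,c_3$ with
$$
\frac1{b(y_l)}=c_1+c_3y_l^2,\qquad \frac{y_l}{b(y_l)}=c_0+c_2y_l^2,\qquad l=1,\dots,4.
$$
The polynomial $c_3y^3-c_2y^2+c_1y-c_0$ then has four roots. So $c_1=c_3=0$ and $1/b(y_l)=0$, which is impossible. ∎

**Proof of Proposition 5.4.** We first recall the stepwise Bayes argument (Johnson, 1971; Cohen & Kuo, 1985). Let $F_\theta$ put masses $\theta_1,\dots,\theta_n$ on $n$ fixed points, and let $\nu$ be the vector of counts. If $F_n+\Delta(\nu)$ has a risk no larger than that of $F_n$ for all $\theta$, then $\Delta=0$.

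Indeed, suppose that $\Delta(\nu)=0$ whenever fewer than $j$ points are observed. For $\theta$ supported on a set $J$ of $j$ points,
$$
\sum_{\operatorname{supp}\nu=J}\binom n\nu\theta^\nu\big\{\|\Delta(\nu)\|^2+2\langle\Delta(\nu),F_n-F_\theta\rangle\big\}\le0.
$$
Integrate over the simplex against $\prod_{i\in J}\theta_i^{-1}$. The linear terms vanish, because the Dirichlet$(\nu)$ distribution has mean $\nu/n$. Hence $\Delta(\nu)=0$ whenever $\operatorname{supp}\nu=J$, and the claim follows by induction.

Now let $\widetilde F$ have a risk nowhere larger than that of the estimator $\hat F$ in the proposition. We show that $\widetilde F=\hat F$ a.e. By strict convexity of the loss, we may assume that $\widetilde F$ is symmetric in the observations. Its risk is finite at uniform distributions, so the map $\mathbf x\mapsto1-\widetilde F_{\mathbf x}\in L^2$ is locally integrable, and almost every $\mathbf x$ is a Lebesgue point of it. Let $\mathcal S=\{b=1\}$, which is closed and symmetric.

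Take a Lebesgue point $\mathbf x\notin\mathcal S$ with distinct coordinates. Let $F_{\theta,\varepsilon}$ be the mixture, with weights $\theta_i$, of the uniform laws on the intervals $(x_i-\varepsilon,x_i+\varepsilon)$. For small $\varepsilon$, no sample from it lies in $\mathcal S$, so $\hat F=F_n$.

The conditional expectation of $\widetilde F$ given the interval counts does not depend on $\theta$. By Jensen's inequality, its risk is at most $n^{-1}\int F_{\theta,\varepsilon}(1-F_{\theta,\varepsilon})$. A weak subsequential limit as $\varepsilon\to0$ is thus an estimator in the discrete model above whose risk is no larger than that of $F_n$. It must equal $F_n$. Taking the counts $(1,\dots,1)$ gives $\widetilde F_{\mathbf x}=\hat F_{\mathbf x}$.

The two estimators therefore agree a.e. outside $\mathcal S$, and their risks can be compared conditionally on $\mathcal S$. Take a Lebesgue point $\mathbf x$ such that each $x_i$ is a density point of $N_i$. Let $H$ be a c.d.f. with a compactly supported density that vanishes on $\bigcup_iN_i$. Consider the target that gives weight $1-\varepsilon$ to $H$ and weight $\varepsilon/n$ to the uniform law on each $N_i\cap(x_i-\varepsilon,x_i+\varepsilon)$. Conditioning on $\mathcal S$, using Jensen's inequality and letting $\varepsilon\to0$, we get
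$$
\|\widetilde F_{\mathbf x}-H\|\le\|\hat F_{\mathbf x}-H\|.
$$
The $N_i$ are nowhere dense, so $H$ can be chosen to make the right-hand side arbitrarily small. Hence $\widetilde F_{\mathbf x}=\hat F_{\mathbf x}$. ∎

## Appendix C. Proof of the result for fixed kernels

**Proof of Theorem 6.1.** The defect is continuous. By Theorem 4.1, it is enough to assume that $D\equiv0$ and to deduce that $k(x,\cdot)$ does not depend on $x$.

Fix $u,v\in\mathcal X$ and put $\Delta=k(v,\cdot)-k(u,\cdot)$. If $z$ consists of $t$ copies of $v$ and $m-t$ copies of $u$, then
$$
nq_z(a,y)=\ell_{ay}(t):=k(a,y)+mk(u,y)+t\Delta(y).
$$
The polynomial $\ell_{ay}\ell_{ya'}\ell_{a'a}-\ell_{aa'}\ell_{a'y}\ell_{ya}$ has degree at most two, since its cubic terms cancel. It vanishes at $t=0,1,2$, because $m\ge2$. So it vanishes identically.

Suppose that $\Delta(y)<0$, and that $\Delta\ge0$ and $k(u,\cdot)+k(v,\cdot)>0$ at both $a$ and $a'$. The four factors whose second index is $a$ or $a'$ are then positive for $t>0$. The factors $\ell_{ay}$ and $\ell_{a'y}$ have the same negative slope, and each has a positive root. These roots must coincide, so
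$$
k(a,y)=k(a',y). \tag{C.1}
$$
Exchanging $u$ and $v$ gives the same conclusion with the signs of $\Delta$ reversed.

Assume now that $\Delta\not\equiv0$. Since $\int\Delta=0$, it takes both signs. If $\Delta(u)$ and $\Delta(v)$ were both nonnegative, then (C.1) would apply with $(a,a')=(u,v)$, because $k$ is positive on the diagonal. It would give $\Delta(y)=0$ at a point where $\Delta(y)<0$. Likewise, $\Delta(u)$ and $\Delta(v)$ are not both nonpositive. They therefore have strictly opposite signs. Applying (C.1) with $y=u$, $a=v$ and $a'$ near $v$ shows that $k(\cdot,u)$ is constant near $v$.

Thus the continuous function $k(\cdot,u)$ is locally constant wherever it differs from $k(u,u)$. A level set for any other value is open and closed and does not contain $u$. It is empty because $\mathcal X$ is connected. Hence $k(x,u)=k(u,u)$ for all $x$ and $u$. ∎

## Appendix D. Proof of the results on the size of the improvement

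**Proof of Theorem 7.1.** The Mellin transform $\mathcal Mg(t)=\int_0^\infty g(x)x^{s-1}dx$ satisfies $\|g\|^2=(2\pi)^{-1}\int|\mathcal Mg|^2$. Given the data, $\hat F$ is the c.d.f. of a randomly chosen observation divided by an independent copy of $W_b$. Therefore
$$
\mathcal M\overline F=\frac{\mathbb E[X_1^s]}s,\qquad \mathcal M\overline F_n=\frac1{ns}\sum_{i=1}^nX_i^s,\qquad \mathcal M(1-\hat F)=\mu_b\,\mathcal M\overline F_n.
$$
The function $\lambda$ is real, odd and bounded. So the multiplier $\mathrm i\lambda$ defines a bounded operator $A$ on the real space $L^2$, with $\langle Ag,g\rangle=0$ for all $g$. Formula (7.1) says that $\widetilde F=\hat F+A\overline F_n$. Hence
$$
\|\widetilde F-F\|^2-\|\hat F-F\|^2=\|A\overline F_n\|^2-2\langle A\overline F_n,1-\hat F\rangle+2\langle A\overline F_n,\overline F\rangle.
$$
The last term has expectation $2\langle A\overline F,\overline F\rangle=0$. For every $b\in[\eta,\eta']$ we have $\lambda\operatorname{Im}\mu_b\ge\lambda^2$, so
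$$
\langle A\overline F_n,1-\hat F\rangle=\frac1{2\pi}\int\lambda\,(\operatorname{Im}\mu_b)\,|\mathcal M\overline F_n|^2\ge\|A\overline F_n\|^2.
$$
The risk thus decreases by at least $\mathbb E\|A\overline F_n\|^2\ge\|A\overline F\|^2$, which is (7.2).

For (7.3), let $J_\nu=K_\nu/K_{1/2}$, where $K_\nu$ is the modified Bessel function of the second kind. Direct integration gives the following values.

| Kernel | $\mu_b(t)$ |
|---|---|
| LN | $e^{bs^2/2}$ |
| B-S | $\frac12\{J_{s+1/2}(1/b)+J_{s-1/2}(1/b)\}$ |
| IGam | $b^s\,\Gamma(1/b+1+s)/\Gamma(1/b+1)$ |
| IGau | $J_{s+1/2}(1/b)$ |
| RIG | $(1-b)^{-s}J_{s-1/2}((1-b)/b)$ |
| W | $\Gamma(1+b)^s\,\Gamma(1-bs)$ |

Use the expansion $J_\nu(x)=1+(4\nu^2-1)/(8x)+O(x^{-2})$, Stirling's formula, and the Taylor series of $\log\Gamma$ at $1$. As $b\to0$, the ratio $(\mu_b(t)-1)/v(b)$ tends to $s^2/2$ for LN and B-S, and to $s(s+1)/2$ for the other four kernels. In each case, the imaginary part of the limit is $\gamma t$. Hence $\lambda(t)/v(\eta_n)\to\gamma t$ for every $t$.

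By Fatou's lemma, the lower limit in (7.3) is at least $\gamma^2(2\pi)^{-1}\int t^2|\mathcal M\overline F|^2$, which is positive. This equals the stated bound, possibly infinite, because the Mellin transform of $xf(x)-\frac12\overline F(x)$ is $\mathrm it\,\mathcal M\overline F(t)$. ∎

**Proof of Theorem 7.2.** Let $\phi$ be the characteristic function of $K$. Since $K$ is a symmetric density, there is $c_0\in(0,1]$ such that $1-\phi(u)\ge c_0\min(u^2,1)$ for all $u$. Take $c=c_0/24$.

We have $\kappa(u)=\int_0^1\cos(tu)\,dt$. Also, $n^{-1}\sum_i\cos(tU(X_i))\ge1-t^2/2\ge\frac12$ for $0\le t\le1$. Consequently,
$$
\int\kappa(U)\,d(F_n-\hat F)=\int_0^1\big\{1-\phi(bt/\hat\sigma)\big\}\frac1n\sum_{i=1}^n\cos(tU(X_i))\,dt\ge\frac{c_0\eta^2}6=4\varepsilon. \tag{D.1}
$$

Put $G=\hat\sigma^j\kappa(U)$, with $j=1$ for $L_{\rm cdf}$ and $j=0$ for $L_{\rm KL}$. We claim that, for $n\ge4$ and an absolute constant $C_1$,
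$$
\Big|\mathbb E\int G\,d(F_n-F)\Big|\le\frac{C_1}n\,\mathbb E[\hat\sigma^j]. \tag{D.2}
$$
Add an independent observation $X_{n+1}$. Use the subscript $*$ for quantities computed from all $n+1$ observations, and the subscript $-i$ when $X_i$ is left out. The expectation in (D.2) equals $\mathbb E[G_{-(n+1)}(X_1)-G_{-(n+1)}(X_{n+1})]$, whereas $\mathbb E[G_*(X_1)-G_*(X_{n+1})]=0$. By exchangeability, the left-hand side of (D.2) is at most
$$
\frac2{n+1}\sum_{i=1}^{n+1}\mathbb E\big[\sup|G_{-i}-G_*|\big].
$$
The numbers $u_i=U_*(X_i)$ have mean square $1$, and
$$
\bar X_{-i}-\bar X_*=-\frac{\hat\sigma_*u_i}n,\qquad \hat\sigma_{-i}^2=\frac{n+1}n\Big(1-\frac{u_i^2}n\Big)\hat\sigma_*^2.
$$
Leaving out $X_i$ therefore moves the mean and the standard deviation by at most $\rho_i\hat\sigma_*$, where the numbers $\rho_i=(1+2u_i^2)/n$ average to $3/n$.

The functions $\kappa(u)$, $\kappa'(u)$ and $u\kappa'(u)$ are bounded. By the mean value theorem, $\sup|G_{-i}-G_*|$ is at most an absolute constant times $\rho_i\hat\sigma_*^j$. (When $j=0$ and $\rho_i>\frac12$, use $|\kappa|\le1$ instead.) Finally, at least half of the indices have $u_i^2\le2$, and hence $\hat\sigma_{-i}\ge\hat\sigma_*/\sqrt2$. So $\mathbb E[\hat\sigma_*]\le3\,\mathbb E[\hat\sigma]$, and (D.2) follows.

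Choose $C$ so large that $C/n\le\eta^2\le1$ implies $n\ge4$ and $C_1/n\le\varepsilon$. Then (D.1) and (D.2) give
$$
\mathbb E\int G\,d(\hat F-F)\le-3\varepsilon\,\mathbb E[\hat\sigma^j].
$$
Now use the expressions for the change in loss from Step 3 of Appendix A. For $j=1$, we have $G'=\kappa'(U)$ and $\|G'\|^2=\pi\hat\sigma/3$, so the risk changes by at most $(-6+\pi/3)\varepsilon^2\,\mathbb E[\hat\sigma]$. For $j=0$, it changes by at most $-3\varepsilon^2+\varepsilon^2$. ∎

## Appendix E. Technical lemmas

The first lemma says that a system with more equations than free parameters has no solution for almost every sample.

**Lemma E.1.** *Let $T\subseteq\mathbb R^M$ be open, and let $\Phi:T\times\mathcal X\to\mathbb R^{M+1}$ and $\Psi:T\to\mathbb R^{M+1}$ be real analytic. Suppose that $\ell\cdot\Phi(t,\cdot)$ is non-constant for every $t\in T$ and every $\ell\ne0$. If $m>2M$, then the set of $z\in\mathcal X^m$ such that*
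$$
\sum_{j=1}^m\Phi(t,z_j)=\Psi(t)\quad\text{for some }t\in T
$$
*is null.*

**Proof.** The solutions $(t,z)$ at which the derivative in $z$ is surjective form a manifold of dimension $M+md-(M+1)<md$.

At any other solution, there is a vector $\ell$ in the unit sphere $S^M$ such that $h(t,\ell,x)=\ell\cdot\Phi(t,x)$ satisfies $\nabla_xh(t,\ell,z_j)=0$ for all $j$. The function $h(t,\ell,\cdot)$ is analytic and non-constant on a connected set. At each $z_j$, it therefore has a nonzero derivative of least positive order, and this order is at least two. So there is a multi-index $\alpha_j$ with
$$
\partial_x^{\alpha_j}h(t,\ell,z_j)=0,\qquad \nabla_x\partial_x^{\alpha_j}h(t,\ell,z_j)\ne0.
$$
For fixed $\alpha_1,\dots,\alpha_m$, these $m$ equations have independent gradients, because the $j$-th one involves $z$ only through $z_j$. They define a submanifold of $T\times S^M\times\mathcal X^m$ of dimension $2M+md-m<md$.

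The set in the statement is thus covered by the projections of countably many manifolds of dimension less than $md$. Each such projection is null. ∎

**Lemma E.2.** *Assumptions 1 and 2 hold for the seven kernels of Section 2, for Chen's Gamma density kernel, and for the Gaussian kernel on $\mathbb R^d$.*

**Proof.** Analyticity is clear from the formulas. So is positivity, except for Gam, where
$$
k_b(x,y)=b^{-1}\operatorname{Cov}\big(\log T_{y,b},\mathbf 1_{\{T_{y,b}>x\}}\big)>0.
$$

For Assumption 2, we follow Teicher (1963). A family is linearly independent if, along some fixed limit, the ratio of any two distinct members tends to $0$ or $\infty$ in absolute value. With the constant function included, this applies as $x\to0$ for IGam, and as $x\to\infty$ for LN, W and Chen's kernel.

For Gam, the same argument applies as $x\to\infty$ to the derivatives in $x$, which are nonzero multiples of $(\log x-c)x^{y/b}e^{-x/b}$. Their independence implies Assumption 2.

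For the Gaussian kernel, the logarithms of finitely many members, including the constant function, are polynomials with non-constant pairwise differences. Restrict them to a line on which these differences remain non-constant, and go to infinity along it.

For IGau, RIG and B-S, every $k_b(x,y)$ tends to $0$ as $x\to\infty$. So the constant function has coefficient zero in any linear relation. After division by the common factor $x^{\pm1/2}$, the relation reads
$$
\sum_\alpha e^{-\alpha x}R_\alpha(x)=0,\qquad R_\alpha(x)=\sum_\beta c_{\alpha\beta}P_{\alpha\beta}(x)e^{-\beta/x},
$$
where the $P_{\alpha\beta}$ are nonzero polynomials. Distinct pairs $(b,y)$ give distinct pairs $(\alpha,\beta)$. Indeed, $\alpha=1/(2by)$, and $4\alpha\beta$ equals $b^{-2}$, or $(1-b)^2/b^2$ for RIG.

Each $R_\alpha$ is meromorphic at infinity, so it is either zero or asymptotic to a nonzero multiple of a power of $x$. Letting $x\to\infty$ shows that every $R_\alpha$ is zero. Letting $x\to0$ then shows that every $c_{\alpha\beta}$ is zero. ∎
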